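# A SHORT PROOF OF THE CONSISTENCY OF JAECKEL'S ESTIMATOR WITH NONMONOTONE SCORES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wesley (1977) proved that Jaeckel's slope estimator is consistent without monotonicity of the scores. The setting is a symmetric, strictly unimodal error density, a compact parameter set, a design with a nondegenerate limiting distribution, and bounded, trimmed, antisymmetric scores that are nonnegative above 1/2. His proof rests on a central limit theorem for linear functions of order statistics. We prove the theorem from two short lemmas, with the strong law of large numbers in place of that central limit theorem. The argument gives almost sure convergence, allows a vector of slopes, and dispenses with several of his regularity conditions. An example shows that unimodality cannot be read in the weak sense.

## LIST OF SYMBOLS AND NOTATION

For a distribution function (cdf) $G$ on the line, the quantile function is $Q(u)=\inf\{x:G(x)\ge u\}$, $0<u<1$. Thus $Q(u)\le x$ if and only if $u\le G(x)$. We write $\lceil x\rceil$ for the least integer not below $x$, $T$ for transpose, and w.p.1 for "with probability one". The mark § closes a statement or a proof.

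The symbols particular to this paper are $D_N$, $e^\beta_{(k)}$, $J$, $B^0$ and $\hat\beta_N$ (Section 1.1); $H_N$ and $H$ (Section 2.1); and $G_\beta$, $Q_\beta$ and $\mu$ (Section 2.2).

## CHAPTER 1. INTRODUCTION

### 1.1 Description of the Problem

Consider observations

$$Y_i=c_i^T\beta_0+e_i,\qquad i=1,\dots,N,\tag{1.1}$$

where $c_1,c_2,\dots\in\mathbb R^q$ are known constants and the errors are independent with common cdf $F$. Let $e^\beta_{(1)}\le\dots\le e^\beta_{(N)}$ be the residuals $Y_i-c_i^T\beta$ in increasing order. Given a score function $J$ on $(0,1)$, Jaeckel [7] measures their dispersion by

$$D_N(\beta)=\sum_{k=1}^N J\Big(\frac{k}{N+1}\Big)\,e^\beta_{(k)}.\tag{1.2}$$

His estimator $\hat\beta_N$ is any minimizer of $D_N$ over the parameter set $B^0$. The scores considered here sum to zero, so an intercept in (1.1) would not affect $D_N$.

Jaeckel's theory takes $J$ nondecreasing, which makes $D_N$ convex. Scores that give extreme residuals zero weight are not monotone. Convexity is then lost, and one must show that the global minimum does not occur far from $\beta_0$.

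### 1.2 Earlier Work

**1.2.1** Wesley [14, Theorem 2.1] settled this question for $q=1$, under assumptions recalled in Section 2.1, by proving that $\hat\beta_N\to\beta_0$ in probability. He follows the plan of Wald [13]. To control $D_N(\beta)$ at a fixed $\beta$, he corrects and applies a central limit theorem of Stigler [8]. I know of no other proof of his theorem in the literature.

Related results concern different estimators. Hössjer [5] and Abebe, McKean and Bindele [1] study criteria built from ordered *absolute* residuals. Tasche [9] proves Fisher consistency of least quantile regression for symmetric unimodal errors. Tu, Wu, Zhang and Zhou [10, Theorem 2] treat (1.2) with nonmonotone scores, random regressors and a smooth error density. They obtain an asymptotically normal stationary point, but do not identify it with the global minimizer.

**1.2.2** The ingredients of the proof below have earlier sources.

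- The limit function $\mu$, and the idea of comparing interquantile ranges level by level, are Wesley's. Lemma 2.2 gives a shorter proof of his comparison, through the one-dimensional case of Anderson's inequality [2], which we also prove.
- Passing to the limit in an integral of sample quantiles is a classical way to treat linear functions of order statistics; see van Zwet [12] and Huber [6, Chapter 3].
- Deducing consistency from continuity under weak convergence goes back to Hampel [4]. Fasano, Maronna, Sued and Yohai [3] do this for regression M estimators.

The contribution here is to combine these ideas into a short, self-contained proof of Wesley's theorem.

### 1.3 Outline of Results

Section 2.1 states the assumptions, and Section 2.2 contains the entire proof. The law of large numbers is applied once, to the pairs $(e_i,c_i)$, before any slope is chosen. The rest is deterministic, so it applies directly to the data-dependent slopes $\hat\beta_N$.

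Section 2.3, which the proof does not use, shows that the theorem can fail for a density with a flat stretch. Section 2.4 compares the two proofs. The adaptive estimator of [14, Chapter 3] is a separate topic and is not considered.

## CHAPTER 2. CONSISTENCY FOR NONMONOTONE SCORES

### 2.1 Model and Assumptions

We work with (1.1) and (1.2) under the following conditions.

**F:** $F$ has an even density $f$, which is nonincreasing on $(0,\infty)$ and strictly decreasing on the part of $(0,\infty)$ where it is positive.

**B:** $B^0\subset\mathbb R^q$ is compact and contains $\beta_0$.

**C:** The empirical cdf $H_N$ of $c_1,\dots,c_N$ converges weakly to a cdf $H$ whose mass does not lie in a single affine hyperplane. (For $q=1$, $H$ is not a point mass.)

**J1:** $J(1-u)=-J(u)$. On $(\tfrac12,1)$ we have $J\ge0$, with $J>0$ on some subinterval.

**J2:** $J$ is bounded, continuous almost everywhere, and zero outside $[\alpha,1-\alpha]$ for some $\alpha\in(0,\tfrac12)$.

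Since $D_N$ is continuous, Assumption B guarantees that a minimizer exists.

Wesley's hypotheses imply these. His Assumption F1 says only "unimodal", but the proof of his Lemma 2.3 uses it in the strict form $f(d+v)<f(d-v)$ for $d,v>0$. Section 2.3 shows that his theorem would be false under the weak reading. He also assumes the following, none of which is needed here:

- $q=1$, and the $c_i$ are bounded;
- $f$ is bounded and has finite Fisher information;
- the tails of $F$ decay at least like a power;
- $J$ satisfies a Hölder condition of order greater than $\tfrac12$, except at finitely many points.

**Standard facts.** Apart from bounded convergence, the proof uses four textbook facts.

(a) If $X_1,X_2,\dots$ are independent and uniformly bounded, then $N^{-1}\sum_{i\le N}(X_i-EX_i)\to0$ w.p.1.

(b) If cdfs on $\mathbb R^m$ converge to a cdf on a dense set, they converge weakly.

(c) If $(X_N,C_N)\to(X,C)$ in distribution and constant vectors $\beta_N\to\beta$, then $X_N-C_N^T\beta_N\to X-C^T\beta$ in distribution [11, Chapter 2].

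(d) If cdfs on $\mathbb R$ converge weakly, their quantile functions converge at every continuity point of the limiting quantile function, hence off a countable set [11, Lemma 21.2].

### 2.2 Consistency Proof

Replacing $\beta$ by $\beta-\beta_0$, we take $\beta_0=0$, so that the residuals are $e_i-c_i^T\beta$. Let $e\sim F$ and $C\sim H$ be independent. Then $e-C^T\beta$ has the continuous cdf

$$G_\beta(x)=E\,F(x+C^T\beta).$$

Let $Q_\beta$ be its quantile function, and define

$$\mu(\beta)=\int_0^1J(u)Q_\beta(u)\,du=\int_{1/2}^1J(u)\big[Q_\beta(u)-Q_\beta(1-u)\big]\,du.\tag{2.1}$$

The integrals are finite by J2 and equal by J1.

**Lemma 2.1** There is an event of probability one on which the following holds. Whenever $\beta_N\to\beta$ along a subsequence of the integers, $N^{-1}D_N(\beta_N)\to\mu(\beta)$ along that subsequence. §

**Proof** The empirical cdf of the pairs $(e_i,c_i)$, $i\le N$, evaluated at $(x,y)$, is an average of independent indicators and has expectation $F(x)H_N(y)$. By (a) and Assumption C, w.p.1 it converges to $F(x)H(y)$ for all rational $x$ and all $y$ in a countable dense set of continuity points of $H$. Fix such an outcome. By (b), the empirical law of the pairs converges weakly to the law of $(e,C)$.

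Now let $\beta_N\to\beta$. By (c), the empirical law of the residuals $e_i-c_i^T\beta_N$ converges weakly to $G_\beta$. Its quantile function is $R_N(u)=e^{\beta_N}_{(\lceil Nu\rceil)}$, so $R_N\to Q_\beta$ almost everywhere by (d). With $J_N(u)=J\big(\lceil Nu\rceil/(N+1)\big)$, definition (1.2) reads

$$N^{-1}D_N(\beta_N)=\int_0^1J_N(u)R_N(u)\,du.\tag{2.2}$$

Since $\lceil Nu\rceil/(N+1)$ is within $1/N$ of $u$, J2 shows that $J_N\to J$ boundedly almost everywhere, and that $J_N$ vanishes outside $[\alpha/2,1-\alpha/2]$ for large $N$. On that interval the monotone functions $R_N$ are uniformly bounded, because they converge at a point on each side of it. Bounded convergence in (2.2) gives the result. §

**Lemma 2.2** If $\beta\ne0$, then $\mu(\beta)>\mu(0)$. §

**Proof** Fix $u\in(\tfrac12,1)$ and put $d=Q_0(u)>0$. The cdf $F$ is symmetric, and strictly increasing where $0<F<1$, so $Q_0(1-u)=-d$. By (2.1) and J1 it suffices to show that

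$$Q_\beta(u)-Q_\beta(1-u)>2d.\tag{2.3}$$

Let $g(t)=F(t+d)-F(t-d)$ be the mass that $F$ gives to the interval of length $2d$ centered at $t$. The function $g$ is even, and for $t>0$,

$$g(0)-g(t)=\int_0^t\big[f(d-s)-f(d+s)\big]\,ds>0.$$

Indeed, the integrand is nonnegative almost everywhere because $|d-s|<d+s$. It is positive for $0<s<d$ by Assumption F, since $F(d)<1$ forces $f(d-s)>0$. Hence $g(t)<g(0)=2u-1$ for every $t\ne0$.

Put $x=Q_\beta(1-u)$, so that $G_\beta(x)=1-u$. By Assumption C, the variable $x+d+C^T\beta$ is nonzero with positive probability. Therefore

$$G_\beta(x+2d)=G_\beta(x)+E\,g(x+d+C^T\beta)<(1-u)+(2u-1)=u.$$

This says that $Q_\beta(u)>x+2d$, which is (2.3). §

**Theorem 2.1 (Consistency)** Under Assumptions F, B, C, J1 and J2, w.p.1 every sequence of minimizers $\hat\beta_N$ of $D_N$ over $B^0$ converges to $\beta_0$. In particular, any measurable choice of $\hat\beta_N$ converges to $\beta_0$ in probability. §

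**Proof** Fix an outcome in the event of Lemma 2.1, and suppose that $\hat\beta_N\to\beta$ along a subsequence. We have $D_N(\hat\beta_N)\le D_N(0)$. Dividing by $N$ and applying Lemma 2.1 to each side gives $\mu(\beta)\le\mu(0)$, so $\beta=0$ by Lemma 2.2. A sequence in a compact set whose only limit point is $0$ converges to $0$. §

### 2.3 Counterexample

This section justifies the strict reading of "unimodal". Wesley's own counterexample [14, Theorem 2.2] has a density with a local minimum at the origin. The density below has a unique mode.

**Theorem 2.2** There is a model with $q=1$ in which $f$ is even, nonincreasing on $[0,\infty)$ and maximal only at $0$, all of Wesley's other assumptions hold, and the smallest minimizer of $D_N$ does not converge to $\beta_0$ in probability. §

**Proof** Choose such an $f$ that is smooth and positive, has normal tails, and is constant on $[1,9]$. Let $J$ be Lipschitz and antisymmetric, positive on $(F(4.5),F(5.5))$, and zero on the rest of $(\tfrac12,1)$. Let $B^0=[-1,1]$ and $\beta_0\in\{0,\tfrac12\}$. For the moment, let the $c_i$ be independent fair signs, independent of the errors.

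Define censored data by

$$(c_i^*,Y_i^*)=\begin{cases}(0,0),&|Y_i|<2,\\ (c_i,Y_i),&2\le|Y_i|\le8,\\ (0,\,9\operatorname{sign}Y_i),&|Y_i|>8.\end{cases}$$

For $2\le|y|\le8$, the pair $(c_i,Y_i)$ has density $f(5)/2$ at $(\pm1,y)$. For the same $y$, the cdf $F$ is affine on $[y-1,y+1]$, so

$$P(Y_i\le y)=\tfrac12F(y-\beta_0)+\tfrac12F(y+\beta_0)=F(y).\tag{2.4}$$

Thus the law of the censored data does not depend on $\beta_0$. Neither does the law of $\beta_N^*$, the smallest minimizer over $B^0$ of their dispersion.

By (2.4) at $y=\pm4,\pm6$ and the law of large numbers, with probability tending to one every order statistic $Y_{(k)}$ with a nonzero score satisfies $4<|Y_{(k)}|<6$. On this event $3<|e^\beta_{(k)}|<7$ for those $k$ and all $\beta\in B^0$, since each residual is within $1$ of its observation.

Censoring moves a residual only within one of the intervals $(-\infty,-7)$, $(-3,3)$ and $(7,\infty)$. It therefore leaves these ordered residuals unchanged, and with them the function $D_N$ on $B^0$. Hence the smallest minimizer $\hat\beta_N$ satisfies $P(\hat\beta_N=\beta_N^*)\to1$.

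Almost every sign sequence satisfies Assumption C with $H$ uniform on $\{-1,1\}$. Suppose $\hat\beta_N$ were consistent at both values of $\beta_0$ for every such fixed sequence. Averaging over the signs, bounded convergence would give $\beta_N^*\to\beta_0$ in probability for both values. This is impossible, because the law of $\beta_N^*$ is the same for both. So consistency fails for some fixed sign sequence and some $\beta_0$. §

### 2.4 Comments on the Proof of Wesley

The argument of Section 2.2 is shorter than that of [14] in three places.

1. **The limit of the dispersion.** Wesley derives it from asymptotic normality of $N^{-1}D_N(\beta)$ and a bound of order $o(N^{-1/2})$ on its bias. This requires Stigler's theorems and the repairs in Sections 2.4–2.7 of [14], including moment inequalities proved by Schur convexity. Consistency needs no rate, and bounded convergence in (2.2) supplies the limit.

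2. **Passage from a fixed slope to the minimizer.** Wesley bounds the derivative of $D_N$, compares finite-sample and limiting centerings, and combines probability estimates over a finite cover. These are his Lemmas 2.4 and 2.5 and the proof of his Theorem 2.1. Here the exceptional null set does not involve the slope, so Lemma 2.1 applies to $\hat\beta_N$ itself and none of these steps occurs.

3. **Identification of the minimum.** His Lemmas 2.1–2.3 are replaced by one observation: an interval of given length has the most $F$-mass when it is centered at zero, and only then.

## CHAPTER 3. FUTURE WORK

Two matters are not treated here. Compactness of $B^0$ is used only to obtain minimizers and their limit points, so an unrestricted parameter set would call for a separate proof that minimizers exist and stay bounded. Also, Theorem 2.1 gives no rate of convergence. Wesley's question about asymptotic normality of the global minimizer needs a local analysis in addition, and it is natural to ask whether that of [10] can be adapted to fixed designs for this purpose.
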